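# Semidefinite representable extremal norms for switching systems with a full spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jungers, Guglielmi and Cicone proved that an irreducible, asymptotically simple set of matrices has an extremal conitope, and hence an extremal norm described by finitely many semidefinite constraints. We replace asymptotic simplicity by a condition on eigenvalue moduli alone. Consider a finite set of real matrices with joint spectral radius one and bounded products, such that no product has an eigenvalue in some fixed annulus $\gamma<|z|<1$. We prove that it has an extremal norm whose unit ball is the projection of a spectrahedron. The number of spectrum-maximizing products, and the multiplicities and arguments of their leading eigenvalues, are unrestricted.

If there are finitely many dominant products, we show further that every sufficiently high Kronecker power of the set has an extremal conitope. Examples in dimension three show that the required power is unbounded, and that under the annulus condition alone no power need work.

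## I. Introduction

Let $\mathcal M=\{A_1,\dots,A_m\}$ be a finite set of real $n\times n$ matrices, and consider the *switching system*
$$x_{t+1}=A_{\sigma(t)}x_t,\qquad x_0\in\mathbb R^n,$$
where the signal $\sigma$ is arbitrary. For a word $w=i_l\dots i_1$ we write $A_w=A_{i_l}\cdots A_{i_1}$.

**Definition 1 (Joint spectral radius).** $\rho(\mathcal M)=\lim_{l\to\infty}\max_{|w|=l}\|A_w\|^{1/l}$.

All trajectories tend to zero exactly when $\rho(\mathcal M)<1$ [2]. We are interested in finite certificates for the exact value of $\rho(\mathcal M)$. Unless stated otherwise, **the set is scaled so that $\rho(\mathcal M)=1$.** A nonempty product of spectral radius one is a *spectrum-maximizing product* (SMP), and its eigenvalues of modulus one are its *leading eigenvalues*. The set is *nondefective* if its products are bounded. Irreducible sets are nondefective [2].

### A. Extremal norms

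**Definition 2 (Extremal norm).** A norm is *extremal* if its unit ball $B$ satisfies $A_iB\subset B$ for all $i$. We then call $B$ an *extremal ball*.

Every nondefective set has an extremal ball, but such a ball is a usable certificate only if it has a finite description. Extremal polytopes were constructed in [3]–[5]. Complex polytopes and convex hulls of ellipses handle a conjugate pair of leading eigenvalues [6]–[8]. These constructions need the leading eigenvectors to lie on finitely many real or complex lines. The tree methods of [9], [10] can treat further cases. They work with a finite list of candidate SMPs, and their certificate is a tree of infinite sets of products.

### B. Invariant cones

The *semidefinite lifting* of $A$ is the map $\widetilde A:X\mapsto AXA^T$. It preserves the positive semidefinite cone and the associated order $\preceq$.

**Definition 3 (Conitope [1]).** For a finite set $U$ of positive semidefinite matrices, let
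$$\operatorname{Coni}(U)=\{X:\ 0\preceq X\preceq Y\text{ for some }Y\in\operatorname{conv}U\}.$$
This *conitope* is *extremal* for $\mathcal M$ if it contains a positive definite matrix and is invariant under every $\widetilde A_i$. An *extremal conitope of order $k$* is an extremal conitope for $\{A_1^{\otimes k},\dots,A_m^{\otimes k}\}$.

Liftings of increasing order are known to give converging approximations of $\rho(\mathcal M)$ [11], [12]. We ask when a finite lifting is exact.

**Definition 4 (Shadow).** A *spectrahedral shadow*, or *shadow*, is a linear image of the solution set of a linear matrix inequality.

A norm whose ball is a shadow is evaluated by one semidefinite program. An extremal conitope gives such an extremal ball, namely
$$\Big\{x:\ \begin{pmatrix}1&x^T\\x&Y\end{pmatrix}\succeq0\text{ for some }Y\in\operatorname{conv}U\Big\}.$$
Linear images and finite intersections of shadows are shadows. So is the convex hull of finitely many compact shadows [13].

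## II. Plan

Section III introduces our hypothesis, the full spectral gap, and describes the semigroups that satisfy it. Section IV recalls the earlier finiteness theorems and states ours. Theorem 3 gives an extremal shadow for every nondefective set with a full spectral gap. Theorem 4 gives extremal conitopes of high order for nondefective sets with finitely many dominant products. Section V shows that the higher orders and the general shadows are both needed. The longer proofs are in the appendices.

## III. The full spectral gap

### A. Definitions

**Definition 5 (Full spectral gap).** The set $\mathcal M$ has a *full spectral gap* if there is $\gamma\in(0,1)$ such that no product has an eigenvalue $\lambda$ with $\gamma<|\lambda|<1$.

The spectral gap of [10] is the weaker condition in which only spectral radii are considered.

**Definition 6 (Dominant products [5]).** The set $\mathcal M$ has *finitely many dominant products* if there are finitely many SMP words and a number $\gamma<1$ such that $\rho(A_w)\le\gamma$ for every nonempty word $w$ that is not a power of a cyclic permutation of one of them.

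For nondefective $\mathcal M$, let $T^+$ be the closure of the set of nonempty products, and let $T=T^+\cup\{I\}$. Both are compact semigroups. For $P\in T$, let $r(P)$ be the number of eigenvalues of modulus one, with multiplicity, and let $e(P)$ be the corresponding spectral projection. Since $P$ has bounded powers, these eigenvalues are semisimple and $e(P)$ is a limit point of $P,P^2,\dots$.

We say that a set is *within $\varepsilon$ of* another if each of its points is at distance at most $\varepsilon$ from the other set.

### B. Three lemmas

The first lemma is a standard application of Ramsey's theorem.

**Lemma 1.** *Let $S$ be a compact matrix semigroup whose idempotents have rank at most $r$, and let $K=\{P\in S:\operatorname{rank}P\le r\}$. For every $\varepsilon>0$ there is $L$ such that all products of $L$ elements of $S$ are within $\varepsilon$ of $K$.*

*Proof.* Cover $S$ by finitely many sets of diameter at most $\eta$. Given $P_L\cdots P_1$, colour each pair $0\le i<j\le L$ by a set containing $P_j\cdots P_{i+1}$. For large $L$ there is a monochromatic triangle. It gives adjacent subproducts $P,P'$ with $P,P',P'P$ in one set, so $\|P^2-P\|=O(\eta)$. By compactness, the distance from $P$ to the idempotents of $S$ tends to zero uniformly with $\eta$. Replace $P$ by a nearest idempotent. The new product belongs to $K$, and it is close to the old one because $S$ is bounded. ∎

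We speak of the *periodic case* when all leading eigenvalues of all SMPs are roots of unity.

**Lemma 2.** *Let $\mathcal M$ be nondefective with a full spectral gap. There is a morphism $\varphi$ of $T$ onto a finite monoid $F$, with compact fibres $T_s=\varphi^{-1}(s)$, such that the following hold for every idempotent $s\in F$.*

1. *The semigroup $S=T_s$ contains an idempotent $e$, say of rank $r$, and $G=eSe$ is a compact group with unit $e$.*
2. *The elements of rank $r$ form a compact two-sided ideal $K$ of $S$. Products of $L$ elements of $S$ approach $K$ uniformly as $L\to\infty$.*
3. *Every $Q\in K$ satisfies $Q=Q(eQe)^{-1}Q$, the inverse being taken in $G$.*

*In the periodic case, $\varphi$ can be chosen so that all these groups $G$ are trivial.*

*Proof.* All eigenvalues of elements of $T$ lie in $\{|z|\le\gamma\}\cup\{|z|=1\}$. Hence the function $\chi(P)=r(P)$ is locally constant on $T$, and uniformly so by compactness. Define a congruence by
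$$P\sim P'\iff \chi(aPb)=\chi(aP'b)\quad\text{for all }a,b\in T.$$
Its classes are open because $T$ is bounded. They are therefore finite in number and compact. Let $\varphi$ be the quotient map. Note that $\chi$ is constant on each fibre.

If $s$ is idempotent, then $S$ is a compact semigroup, so it contains $e=e(P)$ for any $P\in S$. Every element of $S$ has exactly $r=\operatorname{rank}e$ eigenvalues of modulus one. Thus the elements of $eSe$ are invertible on the range of $e$. A compact semigroup of invertible maps is a group, which proves 1.

All elements of $S$ have rank at least $r$, and its idempotents have rank $r$. Lemma 1 now gives 2. For 3, write $Q$ in block form along the range and kernel of $e$. The block $eQe$ is invertible and has the same rank as $Q$, so its Schur complement vanishes.

In the periodic case we use a classical argument of Schur. The entries of the $A_i$ generate a field of some finite degree $d$ over a purely transcendental extension of $\mathbb Q$. Cyclotomic polynomials remain irreducible over that extension, so a root of unity that is an eigenvalue of a product has degree at most $nd$ over $\mathbb Q$. Only finitely many roots of unity qualify. Hence the multiplicity $r_1(P)$ of the eigenvalue $1$ is also locally constant on $T$. Repeat the construction with $\chi=(r,r_1)$. Since $r_1(e)=r(e)$, all nonzero eigenvalues of any $g\in G$ equal $1$. They are semisimple, so $g=e$. ∎

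The third lemma is a classical inequality, used in this form by Barvinok [14].

**Lemma 3.** *Let $G$ be a compact group of $n\times n$ matrices, whose unit need not be $I$, with Haar probability measure $dg$. Let $f$ be a polynomial map of degree at most $q$ from matrices to a Euclidean space. Then*
$$\|f(g_0)\|^2\le(q+1)^{n^2}\int_G\|f(g)\|^2\,dg\qquad(g_0\in G).$$

*Proof.* It suffices to treat scalar $f$. The restrictions to $G$ of polynomials of degree at most $q$ form a translation-invariant space of dimension $D\le(q+1)^{n^2}$. For an orthonormal basis $(f_i)$, the sum $\sum f_i(g)^2$ does not depend on the basis. It is therefore constant on $G$, and integration shows that it equals $D$. Apply Cauchy–Schwarz. ∎

## IV. Finiteness results

### A. Preliminary results: asymptotic simplicity and dominance

As in [3], a *leading eigenvector of $\mathcal M$* is an eigenvector of an element of $T^+$ for an eigenvalue of modulus one. A nondefective set is *asymptotically simple* if some SMP has only one leading eigenvector up to scalars, and every leading eigenvector of $\mathcal M$ belongs to a cyclic permutation of that SMP.

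**Theorem 1 (Jungers, Guglielmi, Cicone [1]).** *A finite, irreducible, asymptotically simple set has an extremal conitope with rank one vertices.*

**Theorem 2 (Guglielmi, Protasov [5]).** *A finite irreducible set with finitely many dominant products, each having a single, simple, real leading eigenvalue, has an extremal ball that is a polytope.*

Our proofs use neither theorem. The next proposition shows that the full spectral gap covers both hypotheses.

**Proposition 1.** *A nondefective set of real matrices has a full spectral gap in each of the following cases.*

1. *It is asymptotically simple. All leading eigenvalues are then $\pm1$.*
2. *It has finitely many dominant products.*
3. *In some norm, each $A_i$ is an isometry or a strict contraction.*

*Proof.* Cases 2 and 3 follow directly from the definitions.

In case 1, we have $r(P)\le1$ on $T^+$, since otherwise $e(P)\in T^+$ would fix a plane. So the leading eigenvalues are $\pm1$. Fix an extremal norm, and let $\Xi$ be the finite set of real leading eigenvectors of norm one.

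Suppose that products $P_j$ have eigenvalues $\lambda_j$ with $1>|\lambda_j|\to1$. Since $r\le1$ on $T^+$, for large $j$ no other eigenvalue of $P_j$ has modulus at least $|\lambda_j|$. Thus $\lambda_j$ is real and $\rho(P_j)<1$.

Write $P_j=A_{i_l}\cdots A_{i_1}$, and let $x_0,\dots,x_l=\lambda_jx_0$ be the trajectory of a unit eigenvector. Each $x_t$ has norm in $[|\lambda_j|,1]$ and is an eigenvector, for $\lambda_j$, of a cyclic permutation of $P_j$. By compactness, its distance to a nearest point $\xi_t\in\Xi$ tends to zero as $j\to\infty$, uniformly in $t$. The vectors $A_{i_t}\xi_{t-1}-\xi_t$ and $\xi_l-\operatorname{sign}(\lambda_j)\xi_0$ then tend to zero. They range over a finite set, so they vanish for large $j$. This gives $P_j\xi_0=\pm\xi_0$, a contradiction. ∎

### B. Extremal shadows and extremal conitopes

The following is our main result.

**Theorem 3.** *Let $\mathcal M$ be a finite nondefective set of real matrices with a full spectral gap. Then $\mathcal M$ has an extremal ball that is a spectrahedral shadow. Moreover, such balls are dense among all extremal balls in the Hausdorff distance.*

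The proof is in Appendices A and B. Its main difficulty is that the groups in Lemma 2 can be infinite, in which case no extremal polytope exists.

Under dominance, conitopes suffice provided that their order is allowed to grow.

**Theorem 4.** *Let $\mathcal M$ be a finite nondefective set of real matrices with finitely many dominant products, whose leading eigenvalues are arbitrary. Then $\mathcal M$ has an extremal conitope of order $k$ for every sufficiently large $k$.*

The proof is in Appendix C.

In the periodic case, the construction behind Theorem 3 uses no semidefinite constraint. Together with Proposition 1, this recovers Theorems 1 and 2 for real matrices.

**Corollary 1.** *Under the hypotheses of Theorem 3, the following are equivalent:*

1. *all leading eigenvalues of all SMPs are roots of unity;*
2. *some extremal ball is a polytope;*
3. *some extremal conitope has rank one vertices.*

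*Proof.* The implication 1 ⇒ 2 is proved together with Theorem 3. Conversely, let $B$ be an extremal polytope and $P$ an SMP. On the range of $e(P)$, the map $P$ preserves volume and sends the section of $B$ into itself. It therefore permutes the vertices of that section, and has finite order on this subspace.

If $x=\sum\lambda_jv_j$ is a convex combination, then $xx^T\preceq\sum\lambda_jv_jv_j^T$ by Jensen's inequality. Lifting the vertices thus gives 2 ⇒ 3. Conversely, this matrix inequality implies $|y^Tx|\le\max_j|y^Tv_j|$ for all $y$, so $x\in\operatorname{conv}\{\pm v_j\}$. This gives 3 ⇒ 2. ∎

**Remark 1.** Example 3 of [1] asserts that lifting the vertices of an invariant polytope can fail to give an invariant conitope. The argument above excludes this. The point tested in that example is the lifting of its vertex $v_4$.

The bounds computed in [1] converge asymptotically. With a full spectral gap, an exact certificate can be found in finite time.

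**Corollary 2.** *There is an algorithm that takes a finite, unscaled set of matrices with real algebraic entries and, if it stops, returns an SMP and a semidefinite description of an extremal ball. It stops whenever $\rho(\mathcal M)>0$ and $\mathcal M/\rho(\mathcal M)$ satisfies the hypotheses of Theorem 3.*

*Proof.* Enumerate pairs consisting of a nonempty word $w$ with $\rho(A_w)>0$ and a size of semidefinite description. For each pair, ask whether some shadow of that size is a compact symmetric neighbourhood of $0$ invariant under $\mathcal M/\rho(A_w)^{1/|w|}$. Real quantifier elimination decides this and produces a witness, which proves that $w$ is an SMP.

By Theorem 3, termination only requires that an SMP exist. If all idempotents of $T^+$ were zero, Lemma 1 would give joint spectral radius less than one. So some element of $T^+$ has spectral radius one. By the gap, so do the products close to it. ∎

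**Remark 2.** Theorem 3 also gives complex norms for complex matrices. Regard them as real matrices of size $2n$, and adjoin multiplication by a unimodular scalar of infinite order. The hypotheses are preserved, and every extremal ball is then balanced.

## V. Examples

Let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$ and $v=u_1+u_3$. Let $R$ be a rotation about $u_3$ by an irrational multiple of $\pi$. For $0<a\le1$ and $0<b<1$, put
$$\mathcal M_{a,b}=\{R,\ a\,vu_3^T,\ b\,vu_1^T\}.$$
In the norm $\max\{(x_1^2+x_2^2)^{1/2},|x_3|\}$ these matrices have norms $1,a,b$, so $\rho(\mathcal M_{a,b})=1$. The nontrivial invariant subspaces of $R$ are its axis and the orthogonal plane. Neither is invariant under the whole set, which is therefore irreducible.

Suppose that $C=\operatorname{Coni}(U)$ is an extremal conitope of order $k$, with $U$ minimal. Minimality means that a point of $U$ lies below no convex combination of $U$ other than itself. Hence $U$ is exactly the set of extreme points of $C$ that are maximal for $\preceq$. The lifting of $R^{\otimes k}$ is an order automorphism and an isometry. It maps the compact set $C$ into itself, hence onto itself, and so permutes $U$. Some power of it fixes $U$ pointwise. By density, **every point of $\operatorname{conv}U$ is fixed by all lifted rotations about $u_3$.**

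Write $\hat x=x^{\otimes k}$, $y=\hat u_3$ and $z=\hat u_1$.

**Example 1 (The order is unbounded).** Let $a=b<1$, so that $R$ is the only dominant product, and put $t=a^{2k}$. Scale $C$ so that $\max_{X\in C}\max\{y^TXy,z^TXz\}=1$. Invariance gives $t\hat v\hat v^T\in C$. Thus some $Y\in\operatorname{conv}U$ satisfies
$$Y\succeq t\,\widehat{gv}\,\widehat{gv}^{\,T}\quad\text{for every rotation }g\text{ about }u_3.\tag{1}$$
Put $\alpha=y^TYz$ and test (1) on the span of $y,z$. The identity rotation gives $|\alpha-t|\le1-t$, and a quarter turn gives $\alpha^2\le1-t$. Hence $2t-1\le\sqrt{1-t}$, that is,
$$a^{2k}\le 3/4.$$
The order needed in Theorem 4 therefore tends to infinity as $a\to1$. For $a>\sqrt3/2$, the lifting used in [1] has no extremal conitope.

**Example 2 (No order suffices).** Let $a=1$ and $b=1/2$. Products involving the third matrix have norm at most $1/2$. Every other product is a power of $R$ or a rank one matrix with eigenvalue $1$. So there is a full spectral gap, and all $2^l$ words of length $l$ in the first two letters are SMPs.

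Scale $C$ so that $\max_{X\in C}y^TXy=1$. Then (1) holds with $t=1$. The positive semidefinite matrix $Y-\widehat{gv}\,\widehat{gv}^{\,T}$ has a nonpositive quadratic value at $y$, so it annihilates $y$. This gives $Yy=\widehat{gv}$ for all $g$, which is impossible. There is no extremal conitope of any order, so the shadows in Theorem 3 cannot be replaced by conitopes.

## VI. Conclusion

A finite nondefective set with a full spectral gap has an extremal norm given by one semidefinite program. With finitely many dominant products, conitopes of sufficiently high order are exact as well.

The gap is not a necessary condition. An irrational plane rotation and an orthogonal projection onto a line have no gap, although the Euclidean norm is extremal for them. Our proofs also use compactness and give no useful bound on the size of the semidefinite program. Finding such a bound, and characterizing all sets that have an extremal shadow, are left open.

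## Appendix A. Proof of Theorem 3

We track all products by finitely many shadows, using an induction along Simon's factorization forests. See [17] for another use of such forests in matrix semigroups. In the periodic case, "compact shadow" can be read as "polytope" throughout Appendices A and B, which proves 1 ⇒ 2 in Corollary 1.

**The lifted spaces.** Let $\mathcal A_d$ be the space of linear functionals on the real polynomials of degree at most $d$ in the entries of an $n\times n$ matrix. It is spanned by the evaluations $\delta_P:f\mapsto f(P)$. The product
$$(\nu\mu)(f)=\nu\big(P\mapsto\mu(Q\mapsto f(PQ))\big)$$
satisfies $\delta_P\delta_Q=\delta_{PQ}$ and makes $\mathcal A_d$ an associative algebra with unit $\delta_I$. Restriction to a lower degree is an algebra morphism.

We norm $\mathcal A_d$ by the $\ell^\infty$ operator norm of left multiplication in some basis. This norm is polyhedral and submultiplicative, and $\|\delta_I\|=1$.

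Write $\delta_S=\{\delta_P:P\in S\}$ and
$$E\cdot E'=\operatorname{conv}\{\nu\mu:\nu\in E,\ \mu\in E'\}.$$
Powers of sets refer to this product, with $E^0=\{\delta_I\}$. A product of polytopes is a polytope. If $E$ is a compact shadow and $E'$ a polytope, then $E\cdot E'$ is a compact shadow, being the convex hull of the sets $E\mu$ over the vertices $\mu$ of $E'$.

**Chains.** A *chain* for $w=i_l\dots i_1$ is a sequence of compact shadows $E_0,\dots,E_l$ such that
$$\delta_{A_{i_j}}E_{j-1}\subset E_j\qquad(1\le j\le l).$$
For a set $W$ of nonempty words, we write $E\xrightarrow{W}E'$ if every word of $W$ has a chain from $E$ to $E'$, and *all these chains can be drawn from one finite family of shadows*. The last set of a chain may be enlarged. Chains may also be concatenated, and multiplied on the right by a polytope.

Let $\varphi$ be as in Lemma 2, and call $\varphi(A_w)$ the *type* of $w$.

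**Definition 7 (Enclosed set).** A set $W$ of nonempty words of type $s$ is *enclosed* if, for every $d\ge1$ and $\varepsilon>0$, there is a polytope $X\subset\mathcal A_d$ such that
$$X\subset\operatorname{aff}\delta_{T_s},\qquad X\text{ is within }\varepsilon\text{ of }\operatorname{conv}\delta_{T_s},\qquad\{\delta_I\}\xrightarrow{W}X.$$

A single letter is enclosed. A finite union of enclosed sets of the same type is enclosed, by taking the convex hull of their polytopes.

If $W,W'$ are enclosed, with types $s,s'$ and polytopes $X,X'$, then
$$\{\delta_I\}\xrightarrow{W}X\xrightarrow{W'}X'\cdot X.$$
Since $T_{s'}T_s\subset T_{s's}$, bilinearity shows that $X'\cdot X$ lies in $\operatorname{aff}\delta_{T_{s's}}$, within $O(\varepsilon)$ of $\operatorname{conv}\delta_{T_{s's}}$. So the concatenation $W'W$ is enclosed.

The remaining operation is treated in Appendix B.

**Lemma 4.** *If $W$ is enclosed and has idempotent type, then the set $W^+$ of all nonempty concatenations of its words is enclosed.*

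**The induction.** Give letters height $0$. A word has height at most $h+1$ if it is one of the following:

- a word of height at most $h$;
- a concatenation of two words of height at most $h$;
- a concatenation of any number of words of height at most $h$, all of the same idempotent type.

The factorization forest theorem states that, for any morphism from words to a finite monoid $F$, every nonempty word has height at most $3|F|$. The theorem is due to Simon [15], and this constant is proved in [16].

By induction on $h$, the words of any given type and of height at most $h$ form an enclosed set. Hence so do all nonempty words of that type.

Take $d=1$ and apply the linear map $\delta_P\mapsto P$. We obtain a finite family $\mathcal E$ of compact shadows of matrices, such that every word has a chain in $\mathcal E$ from $\{I\}$ to a set within $O(\varepsilon)$ of $\operatorname{conv}T$.

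**The invariant ball.** We now use a subset construction, as in [18]. Let $\Omega_w$ be the intersection of the last sets of all chains for $w$ in $\mathcal E$ that start at $\{I\}$. For the empty word this is $\{I\}$. Each $\Omega_w$ is a compact shadow containing $A_w$, and only finitely many different ones occur.

A chain for $iw$ begins with a chain for $w$, so $A_i\Omega_w\subset\Omega_{iw}$. Consequently
$$\Omega=\operatorname{conv}\bigcup_w\Omega_w$$
is a compact shadow within $O(\varepsilon)$ of $\operatorname{conv}T$. It contains $I$ and satisfies $A_i\Omega\subset\Omega$ for all $i$.

Let $B_*$ be any extremal ball. Choose a symmetric polytope $B_0$ with $(1-\varepsilon)B_*\subset B_0\subset B_*$, and put
$$B=\operatorname{conv}\bigcup_{x\text{ a vertex of }B_0}\Omega x.$$
This is a compact, symmetric, invariant shadow containing $B_0$, hence an extremal ball. Since $\operatorname{conv}T$ maps $B_*$ into itself, the Hausdorff distance between $B$ and $B_*$ is $O(\varepsilon)$. ∎

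## Appendix B. Proof of Lemma 4

Let $s$ be the type of $W$, and let $S=T_s$, $K$, $e$, $G$ be as in Lemma 2. Fix $d$ and $\varepsilon$.

**Step 1: choice of a higher degree.** For $\theta\ge1$, define
$$\Gamma_\theta=\{\mu\in\mathcal A_d:\ \mu(1)=1,\ \ |\mu(f)|\le\theta\max_K|f|\ \text{ whenever }\deg f\le d\}.$$
These compact sets decrease to $\Gamma_1$ as $\theta\downarrow1$. For $\mu\in\Gamma_1$, adding a large constant to $f$ gives $\mu(f)\le\max_Kf$. By separation, $\Gamma_1=\operatorname{conv}\delta_K$.

We can therefore choose a power of two $p$ such that, with
$$D=(dp+1)^{n^2},\qquad\theta=D^{1/(2p)},$$
the set $\Gamma_\theta$ is within $\varepsilon/2$ of $\operatorname{conv}\delta_K$.

From now on we work in $\mathcal A=\mathcal A_{2dp}$, with restriction map $\pi:\mathcal A\to\mathcal A_d$. We use the cone of the moment relaxation [19],
$$\mathcal P=\{\mu\in\mathcal A:\ \mu(f^2)\ge0\text{ whenever }\deg f\le dp\}.$$
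It is defined by a linear matrix inequality. For every matrix $P$ we have $\delta_P\in\mathcal P$ and $\delta_P\mathcal P\subset\mathcal P$. Thus intersecting all the sets of a chain with $\mathcal P$ gives a chain. So does applying $\pi$.

In $\mathcal A$, put
$$V=\operatorname{aff}\delta_S,\qquad \mathcal I=\operatorname{span}\delta_K,\qquad\Delta=\operatorname{conv}\delta_K,\qquad\omega=\int_G\delta_g\,dg\in\Delta,$$
and let $c=\max_{P\in T}\|\delta_P\|\ge1$. Each of $V,\mathcal I,\Delta$ is closed under multiplication. Also, $\mathcal I$ is stable under multiplication by $V$ on either side.

**Step 2: a conserved quantity.** We claim that
$$\omega\nu\mu=\omega\mu\qquad(\nu\in V,\ \mu\in\mathcal I).\tag{2}$$
It suffices to take $\nu=\delta_P$ and $\mu=\delta_Q$, with $P\in S$ and $Q\in K$. By Lemma 2, $ePQ=hQ$, where $h=(ePQe)(eQe)^{-1}\in G$. Invariance of the Haar measure gives
$$\omega\delta_P\delta_Q=\omega\delta_{ePQ}=\omega\delta_h\delta_Q=\omega\delta_Q.$$

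**Step 3: a compact absorbing set.** Define the closed convex sets
$$C_0=\{\mu\in V\cap\mathcal I\cap\mathcal P:\ \omega\mu\in\Delta\},\qquad C_1=\overline{\Delta\cdot C_0}.$$
Clearly $\Delta\subset C_0$ and $\delta_SC_1\subset C_1$. Part 3 of Lemma 2 writes every element of $K$ as a product of two elements of $K$, so $\Delta\subset C_1$. We claim that
$$C_1\text{ is compact, and }\pi C_1\text{ is within }\varepsilon/2\text{ of }\pi\Delta.\tag{3}$$

Take $P\in K$, $\mu\in C_0$ and a polynomial $f$ of degree at most $dp$. Put $P'=P(ePe)^{-1}\in K$, so that $P'eP=P$. Consider the function
$$g\longmapsto(\delta_{P'}\delta_g\delta_P\mu)(f^2)\qquad(g\in G).$$
It is the squared length of the polynomial $Q\mapsto f(P'gPQ)$ for the positive semidefinite form $(f_1,f_2)\mapsto\mu(f_1f_2)$. The coefficients of that polynomial have degree at most $dp$ in $g$. Lemma 3 at $g_0=e$, followed by (2), gives
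$$0\le(\delta_P\mu)(f^2)\le D\,(\delta_{P'}\omega\delta_P\mu)(f^2)=D\,(\delta_{P'}\omega\mu)(f^2)\le D\max_Kf^2.$$
The last inequality holds because $\delta_{P'}\omega\mu\in\Delta$.

These bounds pass to convex combinations and limits. Hence every $\mu\in C_1$ satisfies $\mu(1)=1$ and $0\le\mu(f^2)\le D\max_Kf^2$ for $\deg f\le dp$. Such squares span the polynomials of degree at most $2dp$, so $C_1$ is compact. If $\deg f\le d$, repeated use of Cauchy–Schwarz gives
$$|\mu(f)|^{2p}\le\mu(f^{2p})\le D\max_K|f|^{2p}.$$
Thus $\pi C_1\subset\Gamma_\theta$, which proves (3).

Choose $\beta>0$ with $2c\|\pi\|\beta\le\varepsilon/4$, and let
$$C_2=\{\mu\in C_0:\operatorname{dist}(\mu,C_1)\le\beta\}.$$
This set is compact and convex, and it contains $\Delta$. Fix a polytope $\Lambda$ that contains $C_2$ in its interior and is within $\beta/c$ of $C_2$. Since $\Delta\cdot C_2\subset C_1$, the set $\Delta\cdot\Lambda$ is within $\beta$ of $C_1$. Therefore
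$$(\Delta\cdot\Lambda)\cap C_0\subset C_2\subset\operatorname{int}\Lambda.\tag{4}$$

**Step 4: a polytope that is invariant up to intersection with $\mathcal P$.** Let $0<\tau\le1/2$. By Lemma 2, choose $L$ such that $(\operatorname{conv}\delta_S)^L$ is within $\tau/2$ of $\Delta$. Now use that $W$ is enclosed, in degree $2dp$ and with a sufficiently small tolerance. We get a polytope $X\subset V$ with $\{\delta_I\}\xrightarrow{W}X$ such that

- $X^j$ is within $\tau$ of $\operatorname{conv}\delta_S$ for $1\le j\le L$;
- $Z=X^L$ is within $\tau$ of $\Delta$.

Put $\kappa=c(c+2)$, so that $\|\omega(\nu-\delta_I)\|\le\kappa$ for $\nu\in Z$. Define
$$\psi(\mu)=\operatorname{dist}(\omega\mu,\omega Z)+2\kappa\operatorname{dist}(\mu,\mathcal I),\qquad N=\{\mu\in V\cap\Lambda:\ \psi(\mu)\le2\kappa\tau\}.$$
The norm is polyhedral, so $\psi$ is convex and piecewise linear, and $N$ is a polytope. We claim that, for all sufficiently small $\tau$,
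$$Z\subset N\qquad\text{and}\qquad(Z\cdot N)\cap\mathcal P\subset N.\tag{5}$$

Both left-hand sides lie in $V$, and $\psi\le2\kappa\tau$ on $Z$. To bound $\psi$ on $Z\cdot N$, take $\nu\in Z$ and $\mu\in N$, with nearest points $\nu_0,\mu_0\in\mathcal I$. By (2) and the stability of $\mathcal I$,
$$\omega\nu\mu-\omega\mu=\omega(\nu-\delta_I)(\mu-\mu_0),\qquad \nu\mu-(\nu-\nu_0)(\mu-\mu_0)\in\mathcal I.$$
Since $\|\nu-\nu_0\|\le\tau\le1/2$, it follows that
$$\psi(\nu\mu)\le\operatorname{dist}(\omega\mu,\omega Z)+(\kappa+2\kappa\tau)\operatorname{dist}(\mu,\mathcal I)\le\psi(\mu).$$
By convexity, $\psi\le2\kappa\tau$ on $Z\cdot N$.

It remains to check inclusion in $\Lambda$, which does not depend on $\tau$. For $Z$ and small $\tau$, this follows from $\Delta\subset\operatorname{int}\Lambda$.

Suppose that along a sequence $\tau\to0$ there are points $\mu_\tau\in(Z\cdot N)\cap\mathcal P$ outside $\Lambda$. They are within $O(\tau)$ of the compact set $\Delta\cdot\Lambda$, so a subsequence converges to some $\mu\in(\Delta\cdot\Lambda)\cap V\cap\mathcal P$. The bound on $\psi$ gives
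$$\operatorname{dist}(\mu_\tau,\mathcal I)\le\tau,\qquad\operatorname{dist}(\omega\mu_\tau,\Delta)\le(2\kappa+c)\tau.$$
Thus $\mu\in C_0$. By (4), $\mu\in\operatorname{int}\Lambda$, a contradiction. This proves (5).

**Step 5: the chains.** For $0\le j<L$, put $Y_j=X^j$ and $Y_{L+j}=X^j\cdot N$. Multiply the chains for $W$ on the right by $Y_j$, and intersect them with $\mathcal P$. Using (5), we obtain
$$Y_j\cap\mathcal P\xrightarrow{W}Y_{j+1}\cap\mathcal P\quad(0\le j<2L-1),\qquad Y_{2L-1}\cap\mathcal P\xrightarrow{W}Y_L\cap\mathcal P.$$
By concatenation, every word of $W^+$ has a chain from $\{\delta_I\}$ to some $Y_j\cap\mathcal P$ with $j\ge1$. All these chains are drawn from one finite family. Applying $\pi$ gives $\{\delta_I\}\xrightarrow{W^+}X'$, where
$$X'=\pi\operatorname{conv}(Y_1\cup\dots\cup Y_{2L-1}).$$
This is a polytope in $\pi V$, the affine hull of $\delta_S$ in $\mathcal A_d$.

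Finally we estimate its distance to $\operatorname{conv}\delta_S$. For $1\le j<L$, the set $Y_j$ is within $\tau$ of $\operatorname{conv}\delta_S$. The set $N$ is within $2\beta$ of $C_1$, and $\delta_SC_1\subset C_1$. So each $Y_{L+j}$ is within $2c\beta+\tau\max_{\mu\in\Lambda}\|\mu\|$ of $C_1$. By (3) and the choice of $\beta$, the polytope $X'$ is within $\varepsilon$ of $\operatorname{conv}\delta_S$ once $\tau$ is small. Hence $W^+$ is enclosed.

**The periodic case.** Here $G=\{e\}$, so $\omega=\delta_e$. Take $\mathcal A=\mathcal P=\mathcal A_d$, with $\pi$ the identity. For $P\in K$ and $\mu\in C_0$, identity (2) gives
$$\delta_P\mu=\delta_{P'}\omega\delta_P\mu=\delta_{P'}\omega\mu\in\Delta.$$
Thus $C_1=\Delta$, and (3) holds. The rest of the proof is unchanged and produces only polytopes. ∎

## Appendix C. Proof of Theorem 4

As in the trees of [9], we treat all powers of a product in one step. Here we dominate them by a single positive semidefinite matrix. This costs a factor polynomial in $k$, which is outweighed by an exponential gain.

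**Reduction to blocks.** Let $\ell$ be a common multiple of the lengths of the dominant words. Call the words of length $\ell$ *blocks*. If a concatenation of blocks is a power of a cyclic permutation of a dominant word, then all its blocks are equal. So every concatenation containing two different blocks has spectral radius at most $\gamma$. The closure of these products is a compact semigroup with no nonzero idempotent.

For a block $a$, let $S_a$ be the closure of $\{A_a^j:j\ge1\}$. Group factors in pairs and apply Lemma 1 with $r=0$. This gives an integer $N$ such that, in the spectral norm,
$$\|P_N\cdots P_1\|\le\tfrac12\quad\text{whenever }P_i\in S_{a_i}\text{ and }a_i\ne a_{i+1}\text{ for all }i.\tag{6}$$
If there is only one block, (6) is vacuous with $N=2$.

Put $e_a=e(A_a)$. The set $G_a=S_ae_a\subset S_a$ is a compact group. Choose $c\ge1$ and $\vartheta\in(0,1)$ such that $\|P\|\le c$ on $T$ and
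$$\|A_a^j-A_a^je_a\|\le c\,\vartheta^j\quad\text{for all blocks }a\text{ and all }j\ge1.$$

**Dominating the powers of a block.** Fix $k\ge N$ and put $D=(k+1)^{n^2}$. Write $\hat P=P^{\otimes k}$ and
$$H_{a,j}=(A_a^j)^{\otimes k}-(A_a^je_a)^{\otimes k}.$$
For $X\succeq0$, define
$$\Phi_a(X)=2D\int_{G_a}\hat gX\hat g^T\,dg+2\sum_{j\ge1}H_{a,j}XH_{a,j}^T.$$
The series converges geometrically. We claim that
$$\hat A_aX\hat A_a^T\preceq\Phi_a(X),\qquad\hat A_a\Phi_a(X)\hat A_a^T\preceq\Phi_a(X).\tag{7}$$
For the first inequality, write $\hat A_a=\hat g_0+H_{a,1}$, with $g_0=A_ae_a\in G_a$. Then
$$\hat A_aX\hat A_a^T\preceq2\hat g_0X\hat g_0^T+2H_{a,1}XH_{a,1}^T.$$
Bound the first term by applying Lemma 3 to $g\mapsto X^{1/2}\hat g^Ty$, for each vector $y$. For the second inequality, note that $A_ag=g_0g$ on $G_a$, so the integral is unchanged. The series loses its first term, because $\hat A_aH_{a,j}=H_{a,j+1}$.

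**Returning below the identity.** Let $a_1,\dots,a_N$ be blocks with $a_i\ne a_{i+1}$. The matrix $\Phi_{a_N}\circ\dots\circ\Phi_{a_1}(I)$ is a weighted sum and integral of terms $RR^T$, where $R=R_N\cdots R_1$. Each $R_i$ is either some $\hat g$ with $g\in G_{a_i}$, or some $H_{a_i,j_i}$. Expand each factor of the second kind by the identity
$$P^{\otimes k}-Q^{\otimes k}=\sum_{t=1}^kP^{\otimes(t-1)}\otimes(P-Q)\otimes Q^{\otimes(k-t)}.$$
This writes $R$ as a sum of at most $k^N$ Kronecker products of $k$ matrices. In each of them, at most $N$ positions contain a difference $P-Q$. Every other position contains a product of the form (6). Hence
$$\|R\|\le k^Nc^{N^2}2^{N-k}\,\vartheta^{\sum j_i},$$
where the sum runs over the factors of the second kind. Summing with the weights gives
$$\|\Phi_{a_N}\circ\dots\circ\Phi_{a_1}(I)\|\le\Big(2D+\frac2{1-\vartheta^2}\Big)^Nk^{2N}c^{2N^2}4^{N-k}.$$
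The numbers $N,c,\vartheta$ do not depend on $k$, and $D$ is polynomial in $k$. For all sufficiently large $k$, therefore,
$$\Phi_{a_N}\circ\dots\circ\Phi_{a_1}(I)\preceq I.\tag{8}$$

**The conitope.** Let $U$ consist of $I$ and all matrices $\Phi_{a_q}\circ\dots\circ\Phi_{a_1}(I)$ with $1\le q<N$ and $a_i\ne a_{i+1}$. This set is finite. Take $X\in U$ and a block $a$.

If $a$ is the last block $a_q$ used in $X$, then $\hat A_aX\hat A_a^T\preceq X$ by (7). Otherwise $\hat A_aX\hat A_a^T\preceq\Phi_a(X)$, and $\Phi_a(X)$ either belongs to $U$ or lies below $I$ by (8). So each lifted block sends each point of $U$ below a point of $U$.

Finally, put
$$U'=\{\hat A_wX\hat A_w^T:\ X\in U,\ 0\le|w|<\ell\}.$$
Each lifted generator sends each point of $U'$ below a point of $U'$. By linearity and monotonicity, $\operatorname{Coni}(U')$ is invariant. It contains $I$, so it is an extremal conitope of order $k$. ∎
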